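# Gaussian-Mixture Deconvolution Without a Variance Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to deconvolve a density is to fit a finite Gaussian mixture by maximizing the likelihood of the contaminated sample. The likelihood can hardly tell a narrow component from a point mass, so existing guarantees for the latent density bound the component variances from below or smooth the fit in another way. We show that the number of components alone regularizes the problem. For ordinary-smooth errors of order $\beta>1$ and every latent density with $2\beta+1$ moments, the unconstrained fit with $K_n\to\infty$ components is consistent in total variation if and only if $K_n=o(n^{1/(2\beta+1)})$. Selection by BIC is consistent for every such density. With a slightly larger penalty, the fit adapts to minimax rates up to logarithmic factors: in a weak-type loss over Hölder classes, and in total variation over piecewise polynomials. Under Gaussian error, it has a nearly parametric total-variation rate for Gaussian-smoothed laws with light tails. The proofs rest on two inverse inequalities whose constants depend on the number of fitted components and not on their variances.

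## 1. Introduction

Suppose that a sample $X_1,\dots,X_n$ from an unknown density $f_0$ is seen only after independent noise has been added:
$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The errors have a known density $k$, so the observations have density $g_0=k*f_0$. Fourier estimators recover the latent density $f_0$ by suppressing high frequencies. Their consistency and minimax rates are classical (Devroye, 1989; Fan, 1991).

A popular alternative models $f_0$ as a finite Gaussian mixture with free weights, means and variances, and maximizes the likelihood of the $Y_i$. In astronomy this is called extreme deconvolution (Bovy, Hogg and Roweis, 2011). The likelihood stays bounded when a variance tends to zero, and nothing excludes point masses from the fit. Indeed, the maximum over all latent laws is attained by a discrete law (Lindsay, 1983). The nonparametric theory of unconstrained fits therefore concerns the observed density, or weak and Wasserstein convergence of the latent law (Leroux, 1992; Scricciolo, 2018; Xiong, Ju and Rao, 2026).

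Results for the latent density itself use an additional smoothing device. Donnet et al. (2018) place a prior on a common scale. Vashistha, Sarkar and Farahi (2026) constrain a Sobolev norm of the mixture. Kim and Sen (2026) estimate a common scale and bound it below; they also point out how little theory is available for extreme deconvolution.

The closest work, and our starting point, is Di Marzio, Fensore, Passamonti and Pulcini (2026). They select a Gaussian mixture by an iterated-log BIC and then average the fitted posterior densities. Their sieve restricts the weights, means and variances, and the variance floor drives the latent rates. Under Gaussian error the floor is a known lower bound for the smoothing scale of $f_0$. Under ordinary-smooth error it is a bandwidth tuned to the smoothness of $f_0$. They ask whether the floor can be weakened and whether the procedure can be made adaptive. We remove all of these restrictions.

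Our first result identifies exactly when the unconstrained estimator is consistent under ordinary-smooth error. With Laplace error, for instance, the fit with $K_n\to\infty$ components converges in total variation precisely when $K_n=o(n^{1/5})$. Both directions hold for each individual $f_0$ with five moments, without smoothness or boundedness. Any penalty per component that tends to infinity and is $o(n)$ gives a consistent estimator.

Our second result concerns rates. With the penalty of Di Marzio et al. and no other tuning, the estimator adapts to Hölder smoothness of every order and to an unknown number of jumps.

Our third result covers Gaussian error. If $f_0$ is a Gaussian smoothing of a law with sufficiently light tails, the total-variation error is $O_p(n^{-1/2+\eta})$. With a known floor, and on the larger class of all subgaussian mixing laws, Di Marzio et al. obtain an exponent smaller than $1/3$.

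The common mechanism is that a combination of $N$ Gaussians has $O(N)$ sign changes, whatever their variances. Kalai, Moitra and Valiant (2010) proved this by a heat-flow argument. Zhang and Zhang (2026) combine it with vanishing moments to study mixtures of fixed order. The reduction of total variation to a few intervals is familiar from Devroye and Lugosi (2001), and our Proposition 3 resembles the Bernstein inequalities of Pekarskii (1984) for rational functions. Gaussian error requires a quantitative form of the sign-change bound with a constant that is only exponential in $N$. We obtain it by perturbing the heat flow in a way that creates no sign changes.

Section 2 defines the estimators. Section 3 gives the approximation, likelihood and inverse bounds. Section 4 states the three main theorems, and Section 5 lists what remains open. Proofs are in the Supporting Information at the end.

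## 2. Unconstrained likelihood estimation and posterior reconstruction

Let $\gamma_t$ be the centered normal law with variance $t\ge0$, so that $\gamma_0$ is a point mass. We identify densities with measures. We write $\|\cdot\|_1$ for the total-variation norm, $\varphi_f$ for the Fourier transform, $|E|$ for Lebesgue measure, and $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Positive constants $c,C$ may change from line to line.

The models are
$$\mathcal F_K=\Big\{\sum_{j=1}^K w_j\gamma_{t_j}(\cdot-\mu_j):\ w_j\ge0,\ \sum_jw_j=1,\ \mu_j\in\mathbb R,\ t_j\ge0\Big\}.$$
For $f\in\mathcal F_K$, the value $f(x)$ refers to the components with positive variance. Atoms are counted in full by $\|\cdot\|_1$.

Put $g_f=k*f$ and $\ell_n(f)=\sum_i\log g_f(Y_i)$. We study two estimators.

- $\hat f_K$ maximizes $\ell_n$ over $\mathcal F_K$.
- $(\hat f,\hat K)$ maximizes $\ell_n(f)-\lambda_nK$ over all $K\ge1$ and $f\in\mathcal F_K$.

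Any measurable choice within $1$ of the supremum is allowed, so one may insist on positive variances. BIC corresponds to $\lambda_n=\frac32\log n$. The criterion of Di Marzio et al. corresponds, for large $n$, to $\lambda_n=\frac32\log n\,\log\log\log n$.

Their posterior reconstruction of a fit $f$ is
$$\mathcal R_n(f)(dx)=\frac1n\sum_{i=1}^n\frac{k(Y_i-x)}{g_f(Y_i)}\,f(dx).$$

**Assumption 1 (Ordinary-smooth error).** For some $\beta>1$, some integer $m>\beta$ and some $\kappa>0$:

1. $c(1+|\omega|)^{-\beta}\le|\varphi_k(\omega)|\le C(1+|\omega|)^{-\beta}$ for all $\omega$.
2. $k(y-x)\le Ce^{\kappa|x|}k(y)$ for all $x,y$.
3. $k$ is $C^m$ away from the origin, and $|k^{(m)}(y)|\le C(1+|y|^{\beta-1-m})k(y)$.
4. $\mathbb E|\varepsilon|^{2\beta+1}<\infty$.

The Laplace density satisfies these conditions with $\beta=2$. More generally, so does the symmetric gamma density with $\varphi_k(\omega)=(1+b^2\omega^2)^{-\beta/2}$, for any $\beta>1$.

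Under Assumption 1, $k$ is positive, bounded, Hölder continuous and $O(y^{-2})$. In particular, $\|g_f-g_{f'}\|_2\le Cd_H(g_f,g_{f'})$. Also, $g_f\ge ck$ uniformly over any tight family of laws $f$. Throughout,
$$\alpha=\frac1{2\beta+1}.$$

## 3. Growing-sieve theory

### 3.1. Observed-domain approximation and likelihood bounds

Let $\mathcal H(s,B)$ be the class of densities whose Hölder norm of order $s>0$ on $[j,j+1]$ is at most $Be^{-(\kappa+1)|j|}$ for every integer $j$. These densities may vanish anywhere.

**Proposition 1 (Approximation).** *Let Assumption 1 hold.*

*(a) If $f_0$ is a density with $\int|x|^{2\beta+1}f_0<\infty$, then $\inf_{f\in\mathcal F_K}\mathrm{KL}(g_0,g_f)=o(K^{-2\beta})$.*

*(b) If $f_0\in\mathcal H(s,B)$ and $1/h$ is a large integer, some mixture $f^\circ$ with at most $h^{-1}\log^C(1/h)$ components satisfies $\|f^\circ-f_0\|_1\le Ch^s$ and $\mathrm{KL}(g_0,g_{f^\circ})\le Ch^{2(s+\beta)}$.*

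Point masses alone give $O(K^{-2\beta})$ in part (a). The improvement from $O$ to $o$ is what forces the estimator to use positive variances.

For $0<\epsilon\le2$, define
$$Z_n(\epsilon)=\sup\Big\{\ell_n(f)-\ell_n(f_0)+\frac n6d_H^2(g_f,g_0):\ \|f-f_0\|_1\le\epsilon\Big\},$$
where $f$ ranges over all probability measures on $\mathbb R$.

**Proposition 2 (Likelihood bounds).**

*(a) If Assumption 1 holds and $\int|x|^{2\beta+1}f_0<\infty$, then*
$$\mathbb EZ_n(2)=O(n^\alpha),\qquad \lim_{\epsilon\downarrow0}\limsup_{n\to\infty}n^{-\alpha}\,\mathbb EZ_n(\epsilon)=0.$$

*(b) Let $k$ be Gaussian or satisfy Assumption 1. There is $C_0=C_0(k)$ such that, with probability at least $1-(1+\mathbb EY^2)/n$,*
$$\ell_n(f)-\ell_n(f_0)+n\,d_H^2(g_f,g_0)\le C_0K\log n\quad\text{for all }K\text{ and }f\in\mathcal F_K.$$

For the rate results we assume that, for large $n$,
$$2C_0\log n\le\lambda_n\le(\log n)^2. \tag{2}$$
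The iterated-log BIC satisfies (2). On the event in part (b), every $f^\circ\in\mathcal F_{K^\circ}$ then gives
$$n\,d_H^2(g_{\hat f},g_0)+\tfrac12\lambda_n\hat K\le\ell_n(f_0)-\ell_n(f^\circ)+\lambda_nK^\circ+1. \tag{3}$$

### 3.2. Inverse stability without a variance floor

Define
$$\mathcal L_R(u)=\sup_{a>0}\ a\,\big|\{x\in[-R,R]:|u(x)|>a\}\big|^{\beta+1/2}.$$
This is the weak $L^{2\alpha}$ quasi-norm on $[-R,R]$. For every $\delta>0$, it gives $|u|\le\delta^{-\beta-1/2}\mathcal L_R(u)$ outside a subset of measure $\delta$.

**Proposition 3 (Ordinary-smooth inverse bound).** *Let Assumption 1 hold.*

*(a) For $f,f'\in\mathcal F_N$ and $1\le R\le N$,*
$$\mathcal L_R(f-f')\le CN^\beta\|g_f-g_{f'}\|_2.$$

*(b) For every density $f_0$ and $\epsilon>0$ there is $C_\epsilon$ such that, for all $K$ and $f\in\mathcal F_K$,*
$$\|f-f_0\|_1\le\epsilon+C_\epsilon K^\beta\|g_f-g_0\|_2.$$

Thus the number of components plays the part of a frequency cutoff, although the mixtures may contain arbitrarily high frequencies.

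**Proposition 4 (Gaussian inverse bound).** *For $\sigma,\tau>0$ and $0<\eta<1$ there is $C=C(\sigma,\tau,\eta)$ with the following property. Let $f,f'\in\mathcal F_N$, where every component of $f'$ has variance at least $\tau^2$. Put*
$$\epsilon=\sup_\omega e^{-\sigma^2\omega^2/2}|\varphi_f(\omega)-\varphi_{f'}(\omega)|.$$
*Then the components of $f$ with variance at most $\tau^2/2$ have total weight at most $C^N\epsilon^{1-\eta}$. Moreover, for every $R\ge1$,*
$$\|f-f'\|_1\le C^NR\,\epsilon^{1-\eta}+2\int_{|x|>R}f'.$$

There is no condition on the parameters of $f$, and no separation condition on either mixture.

### 3.3. Rate preservation under posterior reconstruction

**Lemma 1.** *For every probability measure $f$,*
$$\|\mathcal R_n(f)-f\|_1^2\le\frac2n\Big\{\sup_{f'}\ell_n(f')-\ell_n(f)\Big\},$$
*where the supremum is over all probability measures.*

*Proof.* This is the usual ascent inequality for EM. Write $\mathcal R_n(f)=Df$. Then $g_{Df}(Y_i)/g_f(Y_i)$ is the posterior mean of $D$ given $Y_i$ under the prior $f$. Jensen's inequality gives $\ell_n(Df)-\ell_n(f)\ge n\int D\log D\,df$. Now apply Pinsker's inequality. ∎

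## 4. Thresholds and rates under ordinary-smooth and Gaussian errors

### 4.1. The consistency threshold under ordinary-smooth error

**Theorem 1 (Sharp threshold).** *Let Assumption 1 hold, and let $f_0$ be any density with $\int|x|^{2\beta+1}f_0<\infty$.*

*(a) If $K_n\to\infty$ and $K_n=o(n^{1/(2\beta+1)})$, then $\|\hat f_{K_n}-f_0\|_1\to0$ in probability.*

*(b) If $K_n\ge an^{1/(2\beta+1)}$ for some $a>0$ along a sequence of sample sizes, then along that sequence*
$$\lim_{\epsilon\downarrow0}\limsup_n\ \Pr\big(\|\hat f_{K_n}-f_0\|_1\le\epsilon\big)=0.$$

*(c) If $\lambda_n\to\infty$ and $\lambda_n=o(n)$, then $\|\hat f-f_0\|_1\to0$ in probability. In particular, this holds for BIC.*

*All three statements also hold for the posterior reconstructions.*

**Remark 1.** Global optimization is not needed for consistency. Let $f\in\mathcal F_K$ be any computed fit, and let $\Delta=\sup_{f'}\ell_n(f')-\ell_n(f)$. The supremum over all laws is a convex program, so $\Delta$ can be checked. Since $nd_H^2(g_f,g_0)\le6\{Z_n(2)+\Delta\}$, Propositions 2 and 3 show that the fit is consistent whenever $K^{2\beta}(n^\alpha+\Delta)=o_p(n)$.

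### 4.2. Adaptive rates under ordinary-smooth error

Fix a degree $d$. Let $\mathcal P(q,B)$ be the class of densities on $[0,1]$ that are bounded by $B$ and consist of at most $q$ polynomial pieces of degree at most $d$. The estimator does not use $s$, $q$, $d$, $B$ or the support.

**Theorem 2 (Adaptation).** *Let Assumption 1 and (2) hold, and put $r_n=n^{-s/(2s+2\beta+1)}$.*

*(a) For every $s>0$, uniformly over $f_0\in\mathcal H(s,B)$,*
$$\mathcal L_{\log n}(\hat f-f_0)=O_p(r_n\log^Cn),\qquad \|\hat f-f_0\|_1=O_p(r_n^{2\alpha}\log^Cn).$$
*At an independent point $X\sim f_0$, one has $|\hat f(X)-f_0(X)|=O_p(r_n\log^Cn)$.*

*(b) Uniformly over $q\le n^\alpha$ and $f_0\in\mathcal P(q,B)$,*
$$\|\hat f-f_0\|_1=O_p(q\,n^{-\alpha}\log^Cn).$$

*(c) Let $B$ and $q$ exceed suitable constants, with $q\le n^\alpha$. For every estimator, with probability at least $c$, the $\mathcal L_1$ error is at least $cr_n$ at some member of $\mathcal H(s,B)$. Likewise, the total-variation error is at least $cqn^{-\alpha}$ at some member of $\mathcal P(q,B)$.*

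*The total-variation bounds in (a) and (b) also hold for $\mathcal R_n(\hat f)$.*

### 4.3. Rates under Gaussian error for Gaussian-smoothed laws

**Theorem 3 (Nearly parametric rate).** *Let $k$ be Gaussian or satisfy Assumption 1, and let (2) hold. For every $\tau>0$ and $0<\eta<1/2$ there are $c_0,\delta>0$ with the following property. If $f_0=\gamma_{\tau^2}*Q$ and $Q([-x,x]^c)=O(e^{-c_0x^2})$, then*
$$\|\hat f-f_0\|_1=O_p(n^{-1/2+\eta}).$$
*The same bound holds for $\hat f_{K_n}$ with $K_n=\lceil\delta\log n\rceil$. Under Gaussian error it also holds for $\mathcal R_n(\hat f)$.*

If $Q$ has compact support, or tails lighter than every Gaussian, the bound for $\hat f$ holds for every $\eta>0$.

**Remark 2.** Under Gaussian error, the maximizer over all laws is unique and has $O\{(\max_iY_i-\min_iY_i)^2\}$ atoms (Polyanskiy and Wu, 2020, Theorem 1 and the discussion preceding it). For the densities in Theorem 3 and $K_n\ge C\log n$, the exact maximizer over $\mathcal F_{K_n}$ is therefore discrete with probability tending to one. Its total-variation error is then $2$. The critical order for these densities is thus $\log n$.

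## 5. Extensions and open problems

In the settings of Theorems 1–3, restricting the number of components is enough to recover the latent density, and posterior reconstruction needs no separate empirical-process condition.

Three questions are not settled here. First, we do not know whether the penalized estimator is consistent for arbitrary densities under Gaussian error, or even for all subgaussian $Q$. Second, the total-variation bound in Theorem 2(a) is slower than $r_n$, and we do not know whether the exact maximizer really incurs this loss. Third, our results are univariate. In higher dimensions a component can collapse onto a hyperplane, and the threshold may depend on the covariance structure allowed.

# Supporting Information

Section S1 proves the results of the main text. It uses five lemmas, proved independently in Section S2. A signed measure is called *balanced* if it integrates every polynomial of degree less than $m$ to zero. The uniform law on $[0,1]$ is denoted by $\mathsf U$.

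## S1. Proofs of the main results

### Proof of Proposition 1

**(a)** Suppose first that $f_0$ is supported on $[0,1]$.

Let $\nu\ge0$ be a function on $[0,1]$ with integral $b$. Cut $[0,1]$ into at most $2J$ intervals, each of length at most $1/J$ and $\nu$-mass at most $b/J$. Replace each piece by $m$ atoms using Lemma S3(a). By Lemma S2(b), the resulting measure $\nu'$ satisfies
$$|k*(\nu-\nu')|\le CbJ^{-\beta}k. \tag{S1}$$
Since $\mathrm{KL}(g_0,g_f)\le\int(g_0-g_f)^2/g_f$, this gives the bound $CK^{-2\beta}$, uniformly in $f_0$. For bounded $K$, one atom suffices by Assumption 1(2).

To improve this, fix a small $\eta>0$. Let $G$ be the approximation of $\mathsf U$ in Lemma S4, and let $N$ be its number of terms plus $m$. Divide $[0,1]$ into $J=\lfloor K/(2N)\rfloor$ equal cells. Call a cell *good* if the average of $f_0$ on it lies in $(0,\eta^{-1/2}]$ and the conditional law $\nu$ on it, rescaled to $[0,1]$, satisfies $\|\nu-\mathsf U\|_1\le\eta$.

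On a good cell, with $C_1$ from Lemma S3,
$$\nu-(1-4C_1\eta)G=4C_1\eta\,\mathsf U+\rho,\qquad\int e^{|x|}d|\rho|\le4\eta.$$
Lemma S3(b) replaces the right side by $m$ atoms of total mass $O(\eta)$. So $\nu$ differs from a member of $\mathcal F_N$ by a balanced measure $\xi$ with $\int e^{|x|}d|\xi|\le C\eta$. By Lemma S2(c), the good cells together contribute an observed error of at most $C\eta^{1/2}J^{-\beta}k$.

The cell averages of $f_0$ converge to $f_0$ in $L^1$. Hence the cells with $\|\nu-\mathsf U\|_1>\eta$ have total mass $o(1)$. The cells with average above $\eta^{-1/2}$ have mass at most $b(\eta)=\sup_{|E|\le\eta^{1/2}}\int_Ef_0$. Apply (S1), with at most $K/2$ atoms, to the restriction of $f_0$ to the cells that are not good. We obtain $f\in\mathcal F_K$ with
$$\limsup_{K\to\infty}K^\beta\sup\frac{|g_f-g_0|}{k}\le C\eta^{1/2}N^\beta+Cb(\eta).$$
The right side tends to zero with $\eta$, because $N=O(\log^C(1/\eta))$. This proves (a) on a unit interval.

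In general, let $\pi_j=\int_j^{j+1}f_0$. Hölder's inequality and the moment condition give $\Sigma=\sum_j\pi_j^\alpha<\infty$. For $|j|\le K/4$ with $\pi_j>0$, approximate the conditional law on $[j,j+1]$ with $K_j=\lceil K\pi_j^\alpha/(4\Sigma)\rceil$ components. Move the remaining mass to an atom at zero. For large $K$ this uses at most $K$ components.

By joint convexity of KL and Assumption 1(2), the divergence is at most
$$\sum_j\pi_jK_j^{-2\beta}e_j(K_j)+C\,\mathbb E\big[(1+|X|)1_{\{|X|>K/4-1\}}\big].$$
Here the functions $e_j$ are uniformly bounded and each tends to zero. Since $\pi_jK_j^{-2\beta}\le C\pi_j^\alpha K^{-2\beta}$, dominated convergence makes the sum $o(K^{-2\beta})$. The moment condition does the same for the last term.

**(b)** Fix an integer $d\ge\max(m,s)$ and divide the line into cells of length $h$. On a cell where $f_0\not\equiv0$, minimize $\int(\frac12P_+^2-Pf_0)$ over polynomials $P$ of degree at most $d$. This convex function tends to infinity along every ray, so a minimizer exists. At the minimizer, $P_+-f_0$ is orthogonal to all such polynomials.

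Let $T$ be a Taylor polynomial of $f_0$ on the cell. Since $\langle P_+-f_0,P_-\rangle\le0$,
$$\|P_+-f_0\|_2^2=\langle P_+-f_0,\ P_-+T-f_0\rangle\le\|P_+-f_0\|_2\|T-f_0\|_2.$$
Thus $P_+-f_0$ is balanced, and for a cell in $[j,j+1]$ its $L^1$ norm is at most $Ce^{-(\kappa+1)|j|}h^{s+1}$.

Let $p$ be the density assembled from the functions $P_+$. Then $\|p-f_0\|_1\le Ch^s$. Lemma S2(b) and Assumption 1(2) give $|g_p-g_0|\le Ch^{s+\beta}k$.

Now discard the cells with $|j|>C\log(1/h)$. Apply Lemma S4 with $\eta=h^{s+\beta}$ on the others, and renormalize. These steps change $p$ by $O(h^{s+\beta})$ in the norm $\int e^{\kappa|x|}|\cdot|$. They therefore change $g_p$ by at most $Ch^{s+\beta}k$. Since $g_0\ge ck$, both claims follow. ∎

### Proof of Proposition 2

**(a)** Let $I_j=[j,j+1)$, $p_j=\int_{I_j}g_0$ and $q_j=\int_{I_j}g_f$. Let $N_j=n\hat p_j$ be the number of observations in $I_j$. The moment conditions give $\sum_jp_j^\alpha<\infty$. We treat the conditional likelihood in each cell first, and then the cell counts.

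*Entropy within a cell.* By Assumption 1(2), the conditional densities $g_f/q_j$ lie between two positive constants. Apply Lemma S2(a) to an $m$th difference $\Delta_h^m$. For every finite signed measure $\xi$, this gives
$$\|k*\xi\|_{L^1(I_j)}+\sup_{0<h\le1/m}h^{-\beta}\|\Delta_h^m(k*\xi)\|_{L^1(I_j)}\le C\int_{I_j}k*|\xi|.$$
The left side dominates the norm of the Besov space $B^\beta_{1,\infty}(I_j)$. We also have
$$\frac{g_f}{q_j}-\frac{g_0}{p_j}=\frac{g_f-g_0}{p_j}+\frac{p_j-q_j}{p_j}\,\frac{g_f}{q_j}.$$
For $\|f-f_0\|_1\le\epsilon$, this difference therefore has Besov norm at most $Cv_j$, where $v_j=\min(1,\epsilon/p_j)$.

For $\beta>1$, the unit ball of $B^\beta_{1,\infty}[0,1]$ has sup-norm entropy $O(u^{-1/\beta})$ at radius $u$ (Birgé and Massart, 2000). Let $\Psi$ consist of the functions
$$\psi=\Big(\frac{g_f/q_j}{g_0/p_j}\Big)^{1/2}-1$$
and their multiples by numbers in $[0,1]$. This class is uniformly bounded and has sup-norm entropy at most $C(v_j/u)^{1/\beta}$.

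*Likelihood within a cell.* Condition on $N_j=N\ge1$. Let $P$ be the conditional law in the cell and $\|\cdot\|$ the norm of $L^2(P)$. Put $T=1+(Nv_j^2)^\alpha$, $\delta^2=T/N$, and
$$W=\sup_{\psi\in\Psi,\ \|\psi\|\le\delta}\ \sum_{Y_i\in I_j}\{\psi(Y_i)-P\psi\}.$$
The bracketing integral $\mathcal J$ up to $\delta$ satisfies $\mathcal J^2/\delta^2\le C\{1+(v_j/\delta)^{1/\beta}\}\le CT$. We use two standard inequalities for bounded classes:
$$\mathbb EW\le C(\sqrt N\mathcal J+\mathcal J^2/\delta^2),\qquad\operatorname{Var}W\le N\delta^2+C\,\mathbb EW.$$
They are Lemma 3.4.2 of van der Vaart and Wellner (1996) and Theorem 11.10 of Boucheron, Lugosi and Massart (2013). Together they give $\mathbb EW^2\le CT^2$.

For the function $\psi$ attached to $f$, the number $H_j=\|\psi\|$ is the Hellinger distance between the conditional densities, and $P\psi=-H_j^2/2$. By scaling, the centered sum of $\psi$ is at most $W\max(1,H_j/\delta)$. Since $\log(1+\psi)\le\psi$, the conditional log-likelihood ratio is at most
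$$2W\max(1,H_j/\delta)-NH_j^2\le R_j-\tfrac12NH_j^2,$$
where $R_j=2W+2W^2/T$ has conditional mean at most $CT$. Put $R_j=0$ for empty cells.

*Combining the cells.* The counts contribute
$$n\,\mathrm{KL}(\hat p,p)-n\,\mathrm{KL}(\hat p,q)\le n\,\mathrm{KL}(\hat p,p)-nd_H^2(\hat p,q).$$
The triangle inequality gives
$$d_H(g_f,g_0)\le d_H(q,\hat p)+\Big(\sum_j\hat p_jH_j^2\Big)^{1/2}+d_H(\hat p,p).$$
Hence $Z_n(\epsilon)\le\frac32n\,\mathrm{KL}(\hat p,p)+\sum_jR_j$.

Size-biasing and Jensen's inequality give $\mathbb E[N_j\log\{N_j/(np_j)\}]\le np_j\log\{1+1/(np_j)\}$. A constant multiple of this quantity also bounds $\Pr(N_j\ge1)$. Therefore
$$\mathbb EZ_n(\epsilon)\le C\sum_jnp_j\log\Big(1+\frac1{np_j}\Big)+Cn^\alpha\sum_jp_j^\alpha v_j^{2\alpha}.$$
Since $x\log(1+1/x)\le\min(1,Cx^\alpha)$, the first sum is $o(n^\alpha)$ by dominated convergence. The second sum is finite and tends to zero with $\epsilon$.

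**(b)** All observations lie in $[-n,n]$ with probability at least $1-\mathbb EY^2/n$. The map $(\mu,\sqrt t)\mapsto k*\gamma_t(\cdot-\mu)$ is Hölder continuous in sup norm. Its values are at most $n^{-3}$ on $[-n,n]$ unless $|\mu|,t\le n^C$.

A parameter grid therefore gives at most $n^{CK}$ functions $g^*$, vanishing off $[-n,n]$, with the following property. For every $f\in\mathcal F_K$, one of them satisfies $g_f\le g^*\le g_f+Cn^{-3}$ on $[-n,n]$. For that function,
$$\rho^*:=\int\sqrt{g^*g_0}\le1-\tfrac12d_H^2(g_f,g_0)+C/n.$$
By Markov's inequality, $\prod_i(g^*/g_0)^{1/2}(Y_i)$ exceeds $n^{(C+2)K}(\rho^*)^n$ with probability at most $n^{-(C+2)K}$. A union bound over $g^*$ and $K$ completes the proof. ∎

### Proof of Proposition 3

For a smooth compactly supported $\psi$ and a finite signed measure $u$, Plancherel's identity and Assumption 1(1) give
$$\Big|\int\psi\,du\Big|\le C\|\psi\|_{H^\beta}\|k*u\|_2. \tag{S2}$$

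**(a)** Put $u=f-f'$. Let $E$ be $\{x\in(-R,R):u(x)>a\}$ with the atoms removed, and suppose it is nonempty. By Lemma S1, $E$ is a union of at most $2N$ open intervals. It therefore contains $N$ disjoint intervals of length $\delta=|E|/(4N)\le1$.

Let $\psi$ be the sum of rescaled copies of a fixed nonnegative bump, one in each of these intervals. Interpolation between $L^2$ and $H^m$ gives $\|\psi\|_{H^\beta}\le C\delta^{-\beta}(N\delta)^{1/2}$. Also, $\int\psi\,du\ge caN\delta$. Now (S2) gives $a|E|^{\beta+1/2}\le CN^\beta\|k*u\|_2$. The same argument applies to $-u$.

**(b)** Choose a finite mixture $f'$ with positive variances and $\|f'-f_0\|_1\le\epsilon$. Choose $R$ with $\int_{|x|>R}f'\le\epsilon$. Let $E$ be $\{x\in(-R,R):f'(x)-f(x)>\epsilon/R\}$ with the atoms of $f$ removed. It consists of at most $N\le C_\epsilon K$ intervals, and
$$\tfrac12\|f'-f\|_1=\int\{f'(x)-f(x)\}_+dx\le3\epsilon+\int_E(f'-f).$$

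Put $\delta=\epsilon/\{N(1+\|f'\|_\infty)\}$. Take the points at distance more than $\delta$ from $E^c$, and mollify their indicator at scale $\delta$. The result $\psi$ satisfies $0\le\psi\le1_E$ and $\|\psi\|_{H^\beta}\le C_R\delta^{-\beta}$. It equals one on $E$ except on a set of measure at most $4N\delta$. Hence
$$\int_E(f'-f)\le5\epsilon+\int\psi\,d(f_0-f)\le5\epsilon+C_\epsilon K^\beta\|g_0-g_f\|_2.$$
Renaming $\epsilon$ gives the claim. ∎

### Proof of Proposition 4

We view $f-f'$ as the outcome of a heat flow with point sources. If the narrow components had too much weight, we could perturb the flow so that its low Fourier coefficients vanish exactly. That would contradict the bound on sign changes.

*Step 1: the flow.* Put $D=2N$. Fix $\Lambda$ with $D\le\Lambda^2\le4D$, and wrap all measures onto the circle $\mathbb R/\Lambda\mathbb Z$. After merging equal components and dropping zero weights, $f-f'$ becomes
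$$u=\sum_jw_j\gamma_{t_j}(\cdot-\mu_j).$$
There are at most $D$ terms, and $w_j>0$ whenever $t_j<\tau^2$. Define
$$V_t=\sum_{t_j>t}w_j\gamma_{t_j-t}(\cdot-\mu_j),\qquad A(t)=\int(V_t)_-\le1.$$
As $t$ decreases, $V_t$ follows the heat flow and receives the atom $w_j\delta_{\mu_j}$ at time $t_j$.

For $t<t'<\tau^2$ we have $V_t\ge\gamma_{t'-t}*V_{t'}$. Thus $A$ is nondecreasing on $[0,\tau^2)$. On that interval $\int V_t=-\sum_{t_j\le t}w_j\le0$, so
$$\sum_{t_j\le t}w_j\le A(t),\qquad\|V_t\|_1\le2A(t),\qquad\|u\|_1\le2A(t). \tag{S3}$$

Fix $0<a<b<\tau^2$, and write $A_0=A(a)$ and $A_1=A(b)$. Steps 2–4 prove that
$$A_0\le C^D\epsilon^{1/40}A_1^{39/40}, \tag{S4}$$
where $C$ depends only on $a,b,\sigma,\tau$. We may assume $A_0>0$.

*Step 2: a lower bound against trigonometric polynomials.* Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $D$ on the circle. Give it the norm $\|\cdot\|$ of $L^2$ for the uniform probability measure. Let $I=[a,(a+b)/2]$.

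For $t\in I$, the function $(V_t)_-$ has integral at least $A_0$. It is bounded by $\gamma_{b-t}*(V_b)_-\le C'A_1$, where we take $C'\ge1$. So at least $A_0/2$ of its integral lies outside any set of measure $r=A_0/(2C'A_1)$. Lemma S5 then gives, for every $U\in\mathcal T$,
$$\frac1{|I|}\int_I\int|\gamma_t*U|\,|V_t|\,dx\,dt\ge2\rho\|U\|,\qquad\rho=C^{-D}A_0^{20}A_1^{-19}\le A_1.$$

The inner integral is bounded and piecewise continuous in $t$, and uniformly Lipschitz in $U$. The unit sphere of $\mathcal T$ is compact. A Riemann sum therefore provides times $s_1>\dots>s_M$ in $I$, distinct from all $t_j$, such that
$$\frac1M\sum_{i=1}^M\int|\gamma_{s_i}*U|\,|V_{s_i}|\ge\rho\|U\|\qquad\text{for all }U\in\mathcal T. \tag{S5}$$

*Step 3: the perturbed flow.* Let $\theta=(\theta_1,\dots,\theta_M)$ be measurable functions with $\|\theta\|_\infty\le1/2$. Run the same flow with the same atoms, but multiply the current function by $1+\theta_i/M$ at time $s_i$. Let $V_i^\theta$ be the function just before this multiplication. Let $u^\theta$ be the measure reached at time zero, including any atoms inserted then. By linearity,
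$$u^\theta=u+\frac1M\sum_i\gamma_{s_i}*(\theta_iV_i^\theta).$$
The same identity at the times $s_i$, together with (S3) and induction, gives $\|V_i^\theta\|_1\le4A_1$ and $\|V_i^\theta-V_{s_i}\|_1\le4A_1\|\theta\|_\infty$.

For a signed measure $v$, let $\Pi v$ be the functional $U\mapsto\int U\,dv$ on $\mathcal T$. We claim that
$$\Pi u^\theta\ne0\quad\text{for every such }\theta. \tag{S6}$$

Multiplication by a positive function preserves signs. By Lemma S1, $\gamma_1*u^\theta$ therefore has at most $2D$ sign changes. It is not zero: the state has atoms immediately after the last insertion, and every later operation is injective.

Take the product of $\sin\{\pi(x-x_l)/\Lambda\}$ over the points $x_l$ where $\gamma_1*u^\theta$ changes sign. This product belongs to $\mathcal T$ and has nonzero integral against $\gamma_1*u^\theta$. Since convolution with $\gamma_1$ preserves $\mathcal T$, (S6) follows.

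*Step 4: a fixed point.* Put $d_*=\sqrt{2D+1}$, so that $\|\Pi v\|\le d_*\|v\|_1$. By Step 3,
$$\Pi u^\theta=\Pi u+L\theta+\mathcal E(\theta),$$
where
$$L\theta=\frac1M\sum_i\Pi\{\gamma_{s_i}*(\theta_iV_{s_i})\},\qquad\|\mathcal E(\theta)\|\le4d_*A_1\|\theta\|_\infty^2.$$

By (S5), the image under $L$ of the unit ball is a convex set whose support function is at least $\rho$ on the unit sphere. It thus contains the open ball of radius $\rho$. Choosing preimages of an orthonormal basis gives a linear right inverse $L^+$ of norm at most $2d_*/\rho$.

Let $r_*=\rho^2/(32d_*^3A_1)$. For $\|y\|\le r_*$ we have $\|L^+y\|_\infty\le1/2$ and $\|\mathcal E(L^+y)\|\le r_*/2$. Suppose that $\|\Pi u\|\le r_*/2$. Then the continuous map $y\mapsto-\Pi u-\mathcal E(L^+y)$ sends the ball of radius $r_*$ into itself. Brouwer's theorem gives a fixed point $y$, and $\theta=L^+y$ contradicts (S6). Hence
$$\|\Pi u\|>r_*/2\ge C^{-D}A_0^{40}A_1^{-39}.$$

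On the other hand, $\Pi u$ involves only the frequencies $2\pi l/\Lambda$ with $|l|\le D$. Their squares are at most $4\pi^2D$, so $\|\Pi u\|\le C^D\epsilon$. This proves (S4).

*Step 5: back to the line.* Apply (S4) on $J$ consecutive subintervals of $[\tau^2/2,3\tau^2/4]$, where $(39/40)^J\le\eta/2$. We obtain
$$2A(\tau^2/2)\le\Delta:=C^D\epsilon^{1-\eta/2}.$$
By (S3), this bounds the weight of the narrow components. Since $\epsilon\le2$, the first claim follows.

It also bounds $\|u\|_1$ on every admissible circle. Each $\omega$ with $|\omega|\ge2\pi/\sqrt D$ is a Fourier frequency of one of these circles. For smaller $|\omega|$ we have directly $|\varphi_f(\omega)-\varphi_{f'}(\omega)|\le C\epsilon$. After enlarging $C$, we get $\sup_\omega|\varphi_f-\varphi_{f'}|\le\Delta$.

On the line, let $v$ be $f-f'$ with the narrow components deleted. Then
$$|\varphi_v(\omega)|\le2\min(\Delta,e^{-\tau^2\omega^2/4})\le2\Delta^{1-\eta/2}e^{-\eta\tau^2\omega^2/8}.$$
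Fourier inversion gives $\|v\|_\infty\le C^D\epsilon^{1-\eta}$. Finally, $f'-f\le-v$, so
$$\tfrac12\|f-f'\|_1\le2R\|v\|_\infty+\int_{|x|>R}f'.\qquad∎$$

### Proof of Theorem 1

For deterministic $f^\circ$, the variable $S=\ell_n(f_0)-\ell_n(f^\circ)$ satisfies $\mathbb ES_-\le\mathbb Ee^{-S}\le1$. Hence
$$\mathbb E\{\ell_n(f_0)-\ell_n(f^\circ)\}_+\le n\,\mathrm{KL}(g_0,g_{f^\circ})+1. \tag{S7}$$

**(a)** Propositions 1(a) and 2(a), with (S7), give
$$nd_H^2(g_{\hat f_{K_n}},g_0)=O_p(n^\alpha)+o_p(nK_n^{-2\beta}).$$
Since $1-\alpha=2\alpha\beta$, we get $K_n^\beta d_H(g_{\hat f_{K_n}},g_0)=o_p(1)$. Apply Proposition 3(b).

**(c)** Put $M=(n/\lambda_n)^\alpha\to\infty$. Then $nM^{-2\beta}=\lambda_nM$ and $n^\alpha=o(\lambda_nM)$. By Proposition 1(a), there are $K^\circ=o(M)$ and $f^\circ\in\mathcal F_{K^\circ}$ with $\mathrm{KL}(g_0,g_{f^\circ})=o(M^{-2\beta})$. Therefore
$$\frac n6d_H^2(g_{\hat f},g_0)+\lambda_n\hat K\le Z_n(2)+\{\ell_n(f_0)-\ell_n(f^\circ)\}_++\lambda_nK^\circ+1=o_p(\lambda_nM).$$
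So $\hat K=o_p(M)$ and $d_H(g_{\hat f},g_0)=o_p(M^{-\beta})$. Apply Proposition 3(b) again.

**(b)** It suffices to show that, with probability tending to one,
$$\sup_{f\in\mathcal F_{K_n}}\ell_n(f)-\ell_n(f_0)\ge cn^\alpha. \tag{S8}$$
On this event, $\|\hat f_{K_n}-f_0\|_1\le\epsilon$ implies $Z_n(\epsilon)\ge cn^\alpha-1$. Proposition 2(a) and Markov's inequality then give (b).

*Construction.* Let $J=\lfloor an^\alpha/(4m+2)\rfloor$ and $h=1/J$, so that $nh^{2\beta}\asymp J$. After a translation, $f_0\ge\theta_01_E$ for some $\theta_0>0$ and some $E\subset[0,1]$ of positive measure. Fix $0<\theta<\theta_0$.

Apply Proposition 1(a) to the normalization of $f_0-\theta1_E$. This gives a positive combination $f_1$ with at most $K_n/2$ components and the same mass as $f_0-\theta1_E$. Put $\bar f=f_1+\theta1_E$ and $\bar g=k*\bar f$. By convexity, $\mathrm{KL}(g_0,\bar g)=o(h^{2\beta})$. Since $\varphi_k$ has no zeros, $\bar f\to f_0$ weakly. Thus $\bar g\ge ck$ for large $n$. This constant and those below do not depend on $\theta$.

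Divide $[0,1]$ into $J$ equal cells, and fix a small $\eta>0$. For large $J$, at least $|E|J/2$ cells have a fraction $1-\eta$ or more of their length in $E$. Index these cells by $i\ge1$. Let $\zeta_i$ be the image on cell $i$ of the balanced measure $\sum_{l=0}^m(-1)^l\binom ml\delta_{l/m}$.

Use Lemma S3(b) on these cells, applied after rescaling to $1_E-\eta h|\zeta_i|$. Use Lemma S3(a) on the other cells. We obtain a measure $\nu_0\ge\eta h\sum_i|\zeta_i|$ with at most $(2m+1)J$ atoms, such that $\nu_0-1_E$ is a sum of balanced measures, one on each cell. For all signs $\chi_i=\pm1$,
$$f_\chi=f_1+\theta\Big(\nu_0+\eta h\sum_i\chi_i\zeta_i\Big)\in\mathcal F_{K_n}.$$

*Likelihood gain.* Put $z_0=k*(\nu_0-1_E)/\bar g$ and $z_i=\eta h\,(k*\zeta_i)/\bar g$. Lemma S2(b), applied with arbitrary signs, gives $\sum_{i\ge0}|z_i|\le Ch^\beta$. Each $z_i$ has mean zero under $\bar g$, so
$$\sum_{i\ge0}|\mathbb Ez_i(Y)|\le Ch^\beta\|g_0-\bar g\|_1=o(h^{2\beta}).$$

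Since $|\varphi_{\zeta_i}(\omega)|=|2\sin\{h\omega/(2m)\}|^m$, Plancherel's identity gives $\int(k*\zeta_i)^2\ge ch^{2\beta-1}$. By Lemma S2(a), the part of this integral outside $[-1,2]$ is $O(h^{2m})$. On $[-1,2]$ we have $g_0/\bar g^2\ge c$. Hence $\operatorname{Var}z_i(Y)\ge ch^{2\beta+1}$ for $i\ge1$.

Let $S_i=\sum_{l=1}^n\{z_i(Y_l)-\mathbb Ez_i(Y)\}$. For $i\ge1$ we have $\mathbb ES_i^2\ge c$ and $\mathbb ES_i^4\le C(\mathbb ES_i^2)^2$, so $\mathbb E|S_i|\ge c$. Changing one observation changes $S_0$ and $\sum_{i\ge1}|S_i|$ by at most $Ch^\beta$. By the Efron–Stein inequality, both have variance $O(J)$.

Choose $\chi_i$ to be the sign of $S_i$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ now gives
$$\ell_n(f_\chi)-\ell_n(\bar f)\ge(c\theta-C\theta^2)J-o_p(J).$$
By (S7), $\ell_n(\bar f)\ge\ell_n(f_0)-o_p(J)$. Taking $\theta$ small proves (S8).

*Posterior reconstruction.* In each of (a)–(c), the fitted log-likelihood is at least $\ell_n(f_0)-o_p(n)$. Also, $Z_n(2)=o_p(n)$. By Lemma 1, reconstruction changes the fit by $o_p(1)$ in total variation. ∎

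### Proof of Theorem 2

The functional $\mathcal L_R$ obeys the triangle inequality up to a constant factor, and $\mathcal L_R(u)\le(2R)^{\beta-1/2}\|u\|_1$. If $f_0\le B$, then, because $2\alpha<1$,
$$\tfrac12\|\hat f-f_0\|_1=\int\{f_0(x)-\hat f(x)\}_+dx\le\int_0^B\Big\{\frac{\mathcal L_R(\hat f-f_0)}a\Big\}^{2\alpha}da+\int_{|x|>R}f_0,$$
and therefore
$$\|\hat f-f_0\|_1\le C\mathcal L_R(\hat f-f_0)^{2\alpha}+2\int_{|x|>R}f_0. \tag{S9}$$
Take $R=\log n$. The last integral is $O(1/n)$ on both classes.

**(a)** Use Proposition 1(b) with $h\asymp n^{-1/(2s+2\beta+1)}$. By (3) and (S7),
$$\hat K=O_p(h^{-1}\log^Cn),\qquad d_H(g_{\hat f},g_{f^\circ})=O_p(h^{s+\beta}\log^Cn).$$
Proposition 3(a) gives $\mathcal L_R(\hat f-f^\circ)=O_p(h^s\log^Cn)$. Together with $\|f^\circ-f_0\|_1\le Ch^s$, this proves the first bound. The second follows from (S9).

Given the data, the probability that $|\hat f(X)-f_0(X)|>a$ is at most $B\{\mathcal L_R(\hat f-f_0)/a\}^{2\alpha}+O(1/n)$. This proves the claim at a random point.

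**(b)** Cut the polynomial pieces to length at most $1/\kappa$. Apply Lemma S4 with $\eta=1/n$ to each, and renormalize. The resulting $f^\circ$ has at most $q\log^Cn$ components and satisfies $\int e^{\kappa|x|}|f^\circ-f_0|\le C/n$. Thus $\mathrm{KL}(g_0,g_{f^\circ})\le Cn^{-2}$.

By (3) and (S7), both $\hat K$ and $nd_H^2(g_{\hat f},g_0)$ are $O_p(q\log^Cn)$. Proposition 3(a) gives $\mathcal L_R(\hat f-f_0)=O_p(q^{\beta+1/2}n^{-1/2}\log^Cn)$. Apply (S9).

For the reconstruction, note that the proof of Proposition 2(a) bounds $\mathbb EZ_n(2)$ by $Cn^\alpha\sum_jp_j^\alpha$. This is uniform over both classes. Lemma 1 then gives $\|\mathcal R_n(\hat f)-\hat f\|_1=O_p(n^{-\alpha\beta}\log^Cn)$, which is smaller than either total-variation bound.

**(c)** Let $f_*$ be a density that is constant and positive on $[0,1]$. Let $\psi$ be a nonzero bounded balanced function on $[0,1]$. For $M\le1/h$ and $\chi\in\{0,1\}^M$, put
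$$f_\chi(x)=f_*(x)+a\sum_{i=0}^{M-1}\chi_i\psi(x/h-i).$$
Lemma S2 gives $|g_{f_\chi}-g_{f_*}|\le Cah^\beta k$ and $\|g_{f_\chi}-g_{f_*}\|_1\le CMah^{\beta+1}$. So $\mathrm{KL}(g_{f_\chi},g_{f_*})\le CMa^2h^{2\beta+1}$.

Suppose that $na^2h^{2\beta+1}$ is a small constant and $M\ge8$. The Varshamov–Gilbert lemma and Fano's inequality then give a family of vectors $\chi$, at Hamming distances at least $M/8$, for which every test errs with probability at least $c$ at some member (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5).

For $\mathcal H(s,B)$, take $f_*$ smooth with compact support, $\psi$ smooth with support in $(0,1)$, $M=1/h$ and $a=ch^s$. The hypotheses are separated by $cr_n$ in $\mathcal L_1$.

For $\mathcal P(q,B)$, take $f_*=\mathsf U$, a function $\psi$ with $m+1$ steps, a small constant $a$, $h=1/\lceil n^\alpha\rceil$ and $M=\lfloor(q-1)/(m+1)\rfloor$. The hypotheses are separated by $cqn^{-\alpha}$ in $L^1$. ∎

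### Proof of Theorem 3

Choose $\sigma$ with $|\varphi_k(\omega)|\ge ce^{-\sigma^2\omega^2/2}$. Let $C_2>1$ be the constant of Proposition 4. Choose $\delta$ with $4\delta\log C_2\le\eta/4$, and put $K^\circ=\lceil\delta\log n\rceil$.

Condition $Q$ on $[-M,M]$, where $M^2=3c_0^{-1}\log n$. Let $Q^\circ$ be a Gauss quadrature with at most $K^\circ$ nodes that matches the moments of order below $2K^\circ$. Put $f^\circ=\gamma_{\tau^2}*Q^\circ$. Taylor's formula and $\|\gamma_{\tau^2}^{(j)}\|_1\le\tau^{-j}\sqrt{j!}$ give
$$\|f^\circ-f_0\|_1\le O(n^{-3})+2\Big(\frac{eM^2}{2K^\circ\tau^2}\Big)^{K^\circ}=O(n^{-3}),$$
provided that $c_0$ is large enough. The laws of the sample under $f_0$ and $f^\circ$ thus differ by $O(n^{-2})$. We may therefore work under $f^\circ$.

By (3), with probability tending to one,
$$\hat K\le4\delta\log n,\qquad\|g_{\hat f}-g_{f^\circ}\|_1\le n^{-1/2}\log^Cn.$$
Proposition 2(b) gives the same observed bound for $\hat f_{K^\circ}$. Proposition 4, with $f'=f^\circ$ and $R=\log n$, bounds the latent error of either estimator by
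$$n^{\eta/4}n^{-(1-\eta)/2}\log^Cn=O(n^{-1/2+\eta}).$$

Under Gaussian error, the result quoted in Remark 2 shows that $\sup_f\ell_n(f)$ is attained with $O_p(\log n)$ atoms. By Proposition 2(b), it exceeds $\ell_n(f^\circ)$ by $O_p(\log^2n)$. Also, $\ell_n(f^\circ)-\ell_n(\hat f)\le\lambda_nK^\circ+1$. Lemma 1 completes the proof. ∎

## S2. Technical bounds

### S2.1. Sign changes

Let $S(v)$ be the number of strict sign changes of a bounded function $v$, counted cyclically on a circle. We use the classical fact that $S(\gamma_t*v)\le S(v)$ on both the line and the circle (Karlin, 1968). The following argument is due to Kalai, Moitra and Valiant (2010).

**Lemma S1.** *If $v$ is bounded, $\nu$ is a signed measure with $l$ atoms and $t>0$, then*
$$S\{\gamma_t*(v+\nu)\}\le S(v)+2l.$$
*If $u$ is a real combination of $N$ Gaussian densities on the line and $a>0$, then $\{u>a\}$ consists of at most $N$ intervals.*

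*Proof.* Around each atom of weight $w$, replace $v$ by the constant $w/\delta$ on an interval of length $\delta$. This adds at most $2l$ sign changes in all. Convolve with $\gamma_t$ and let $\delta\to0$. A pointwise limit cannot create strict sign changes, so the first claim follows.

Now start from the constant $-a'$ and insert the components of $u$ in order of decreasing variance. This gives $S(u-a')\le2N$ for every $a'$. If $\{u>a\}$ had $N+1$ components, then $S(u-a')\ge2N+2$ for $a'$ slightly above $a$. ∎

### S2.2. Cancellation under ordinary-smooth convolution

**Lemma S2.** *Let Assumption 1 hold.*

*(a) Let $\xi$ be balanced and carried by an interval of length $l\le2$ in $[-1,2]$. If $d(y)$ is the distance from $y$ to this interval, then*
$$|k*\xi(y)|\le C\|\xi\|_1\,k(y)\,l^m\{1+(l+d(y))^{\beta-1-m}\}.$$
*Consequently, $\int_I|k*\xi|\le Cl^\beta\|\xi\|_1\int_Ik$ for every unit interval $I$.*

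*(b) Let $\xi_i$ be balanced and carried by intervals in $[-1,2]$ with disjoint interiors and lengths at most $h\le2$. Then $|k*\sum_i\xi_i|\le Ch^{\beta-1}\max_i\|\xi_i\|_1\,k$.*

*(c) Let $h=1/J$ be small. Let $\xi_0,\dots,\xi_{J-1}$ be balanced, with $\int e^{|x/h-i|}d|\xi_i|\le a$. Then $|k*\sum_i\xi_i|\le Ch^{\beta-1}a\,k$.*

*Proof.* (a) It suffices to approximate $x\mapsto k(y-x)$ on the interval by a polynomial of degree less than $m$. If $d(y)\ge l$, use Taylor's formula and Assumption 1(2)–(3).

If $d(y)<l$, then $k(y)\ge c$. Split the Fourier integral for $k$ at frequency $1/l$. The high part is $O(l^{\beta-1})$, and the low part has $m$th derivative $O(l^{\beta-1-m})$. The approximation error is therefore $O(l^{\beta-1})$, as required. Integrating in $y$ gives the second claim.

(b) Sum the bounds in (a). First, $\sum_il_i^m\le3h^{m-1}$. Next, the intervals with $r\le l_i+d_i(y)<2r$ have total length at most $4r$. They contribute at most $Cr^{\beta-m}\min(h,r)^{m-1}$ to $\sum_il_i^m(l_i+d_i(y))^{\beta-1-m}$. Since $1<\beta<m$, the sum over dyadic $r$ is $O(h^{\beta-1})$.

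(c) For integers $q\ge1$, restrict $\xi_i$ to $\{q-1\le|x/h-i|<q\}$. Subtract the polynomial density of degree less than $m$ on $[ih,(i+1)h]$ that has the same moments of order below $m$. The resulting measures $\xi_{i,q}$ are balanced. They sum over $q$ to $\xi_i$, and $\|\xi_{i,q}\|_1\le Caq^me^{-q}$.

For $q\le J$, the carriers have length $2qh$ and fall into $2q$ families of the kind in (b). These terms contribute at most $Cah^{\beta-1}k\sum_qq^{m+\beta}e^{-q}$. By Assumption 1(2), the terms with $q>J$ contribute at most $CJak\sum_{q>J}q^me^{-q+\kappa qh}\le Cake^{-J/4}$. ∎

### S2.3. Moment matching and Gaussian approximation

**Lemma S3.**

*(a) A finite positive measure on a compact interval has the same moments of order below $m$ as a positive measure with at most $m$ atoms in that interval.*

*(b) There is $C_1=C_1(m)$ such that, if $\rho$ is a signed measure with $\int e^{|x|}d|\rho|\le\eta$, then $C_1\eta\,\mathsf U+\rho$ has the same moments of order below $m$ as a positive measure with at most $m$ atoms in $[0,1]$.*

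*Proof.* Part (a) is Carathéodory's theorem. For (b), replace $\rho$ by the polynomial density on $[0,1]$ of degree less than $m$ with the same moments. This density is bounded by $C_1\eta$, so (a) applies to the sum. ∎

**Lemma S4.** *Let $P$ be a polynomial of degree at most $d$, and let $0<\eta<1/2$. There is a positive combination $G$ of at most $C\log^C(1/\eta)$ Gaussian densities, with $C=C(d)$, such that*
$$\int e^{|x|}\,|G-P_+1_{[0,1]}|\le\eta\int_0^1P_+.$$

*Proof.* Cut $[0,1]$ at the real parts of the roots of $P$. On a piece $[a,b]$ where $P\ge0$, factor $P$ into real linear and quadratic factors. Up to sign, each factor has nonnegative coefficients in $x-a$ or in $b-x$. So $P$ is a positive combination of the functions $(x-a)^i(b-x)^j$. It suffices to treat $x^i(1-x)^j1_{[0,1]}$ for small $\eta$.

Let $U$ have density proportional to $u^i$ on $[0,2]$. Let $W\sim N(1,A^{-2})$ be independent of $U$, with $A^2=8\log(1/\eta)$. Conditioning $W$ on $[1/2,3/2]$ changes its law by $O(\eta)$. After this conditioning, $UW$ has a bounded density $F_i$. It vanishes for $x<0$ and equals $c_ix^i$ on $[0,1]$, where $c_i$ is bounded above and away from zero.

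Without the conditioning, the law of $UW$ is a mixture of the laws $N(u,u^2/A^2)$. Discard $u<\eta$, and cut $[\eta,2]$ into $O(A\log(1/\eta))$ intervals of relative length at most $c/A$.

On each interval, the normal density is a bounded analytic $L^1$-valued function of $u$ on the concentric disc whose radius is twice the length. To check this, let $u_0$ be the center and put $u=u_0/(1+\zeta)$ and $x=u_0(1+y/A)$. The exponent becomes $-\{y(1+\zeta)+A\zeta\}^2/2$, whose real part is at most $C-y^2/4$.

The density is therefore within $O(\eta)$ in $L^1$ of a polynomial in $u$ of degree $O(\log(1/\eta))$. Match that many moments of $U$ on each interval by atoms. This gives a positive combination $G_i$ with $O(\log^{5/2}(1/\eta))$ terms, satisfying $\|G_i-F_i\|_1\le C\eta$ and $\|G_i\|_\infty\le C\eta^{-2}$.

Construct $G_j$ with accuracy $\eta$ and $G_i$ with accuracy $\eta^3$. The product $G_i(x)G_j(1-x)$ is again a positive combination of Gaussians. It is within $O(\eta)$ in $L^1$ of
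$$F_i(x)F_j(1-x)=c_ic_j\,x^i(1-x)^j1_{[0,1]}(x).$$
Its components have bounded means and variances, so Cauchy–Schwarz bounds the weighted error by $O(\eta^{1/2})$. Renaming $\eta$ finishes the proof. ∎

### S2.4. Small values of the periodic heat flow

A trigonometric polynomial of degree $D$ can vanish to order $2D$. The next lemma shows that, at most times of the heat flow, its sublevel sets obey a bound whose exponent does not depend on $D$.

**Lemma S5.** *Let $I\subset[0,\infty)$ be a compact interval of positive length. There is $C=C(I)$ with the following property. Let $D\le\Lambda^2\le4D$. Let $U$ be a real trigonometric polynomial of degree at most $D$ on $\mathbb R/\Lambda\mathbb Z$, with mean square one. Then, for all $t$ in a subset of $I$ of measure at least $|I|/2$,*
$$\big|\{x:|\gamma_t*U(x)|<C^{-D}r^{19}\}\big|\le r\qquad\text{for all }0<r\le1.$$

*Proof.* The function $W(z,t)=(\gamma_t*U)(\Lambda z)$ extends to an entire function of both variables. It has period one in $z$ and satisfies $W_{zz}=2\Lambda^2W_t$. Put $\Gamma=(|W|^2+|W_z|^2)^{1/2}$. For real $z$, and $t$ in any fixed complex disc, we have $\Gamma\le C^D$.

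*Step 1: continuation in space.* Let $\Gamma_\delta(z_0,t)=\sup_{|t'-t|\le\delta}\Gamma(z_0,t')$, with $t'$ complex. The heat equation and Cauchy's estimate bound both $|\partial_z^{2j}W(z_0,t)|$ and $|\partial_z^{2j+1}W(z_0,t)|$ by $(8D/\delta)^jj!\,\Gamma_\delta(z_0,t)$. Since $j!/(2j)!\le1/j!$, the Taylor series in $z$ gives
$$|W(z_0+\zeta,t)|\le2e^{8D|\zeta|^2/\delta}\,\Gamma_\delta(z_0,t),\qquad|\zeta|\le1. \tag{S10}$$

*Step 2: selection of times.* Fix a real $z_0$. Taking $t=0$ and $\delta=1$ in (S10) shows that $\Gamma_1(z_0,0)\ge C^{-D}$. Thus the subharmonic function $\log\Gamma(z_0,\cdot)$ is at most $CD$ on a large disc and at least $-CD$ somewhere in the unit disc.

By Jensen's formula and the Riesz representation, on a fixed disc containing the unit neighborhood of $I$ it has the form
$$\log\Gamma(z_0,t)=\int\log|t-w|\,d\mu(w)+H(t).$$
Here $\mu\ge0$ has mass at most $CD$, and $H$ is harmonic with gradient at most $CD$. For $\delta\le1$ we have $\int_I\log(1+\delta/|t-w|)\,dt\le C\delta\log(e/\delta)$, uniformly in $w$. Hence
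$$\int_I\log\frac{\Gamma_\delta(z_0,t)}{\Gamma(z_0,t)}\,dt\le CD\,\delta\log(e/\delta). \tag{S11}$$

Let $r_i=r_0^{(8/7)^i}$, with $r_0\le1/6$. Let $\mathcal Z_i$ be a grid of $\lceil1/r_i\rceil$ equally spaced points on $\mathbb R/\mathbb Z$. For each $i\ge1$, remove the times at which the integrand of (S11), with $\delta=r_i^{3/2}$, exceeds $Dr_i^{1/4}$ for some $z_0\in\mathcal Z_i$.

By Markov's inequality, the removed set has measure at most $C\sum_ir_i^{1/4}\log(e/r_i)$. This is at most $|I|/2$ if $r_0=r_0(I)$ is small. Fix a remaining time $t$.

*Step 3: passage between scales.* For real $z$, put $B_i=\sup_{|\zeta|\le r_i}|W(z+\zeta,t)|$, with $\zeta$ complex. Choose $z_0\in\mathcal Z_i$ within $r_i/2$ of $z$. Cauchy's estimate gives $\Gamma(z_0,t)\le3B_i/r_i$.

Apply (S10) with $\delta=r_i^{3/2}$ and $|\zeta|\le2r_{i-1}=2r_i^{7/8}$. We get
$$B_{i-1}\le6r_i^{-1}e^{33Dr_i^{1/4}}B_i\le r_i^{-2}e^{33Dr_i^{1/4}}B_i.$$
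Since $\sum_ir_i^{1/4}<\infty$ and $\prod_{i=1}^jr_i^{-2}\le r_j^{-16}$, it follows that $B_0\le C^Dr_j^{-16}B_j$ for every $j$.

*Step 4: real arcs.* Let $T$ be a trigonometric polynomial of degree at most $D$ and period one. For $0<r\le1/4$ and $r\le r'\le1$, Lagrange interpolation at $2D+1$ equally spaced points of $[z-r,z+r]$ gives
$$\sup_{|\zeta|\le r'}|T(z+\zeta)|\le(Cr'/r)^{2D}\max_{-r\le x\le r}|T(z+x)|.$$

The mean square of $W(\cdot,t)$ is at least $C^{-D}$. Taking $r=r_0$ and $r'=1$ therefore gives $B_0\ge C^{-D}$. Taking $r=r'=r_j$ gives $B_j\le C^D\max_{|x|\le r_j}|W(z+x,t)|$, with $x$ real.

For $0<r\le1$, the first $j$ with $2r_j\le r$ satisfies $r_j\ge cr^{8/7}$. Since $16\cdot8/7<19$, the maximum of $|W(\cdot,t)|$ on every arc of length $r$ is at least $C^{-D}r^{19}$.

The set where $|W(\cdot,t)|$ is below this level is a union of at most $2D$ arcs, each of length at most $r$. In the original variable its measure is at most $2D\Lambda r$. Replace $r$ by $r/(2D\Lambda)$ and enlarge $C$. ∎

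## References

Birgé, L. and Massart, P. (2000). An adaptive compression algorithm in Besov spaces. *Constr. Approx.* 16, 1–36.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Bovy, J., Hogg, D. W. and Roweis, S. T. (2011). Extreme deconvolution: inferring complete distribution functions from noisy, heterogeneous and incomplete observations. *Ann. Appl. Stat.* 5, 1657–1677.

Devroye, L. (1989). Consistent deconvolution in density estimation. *Canad. J. Statist.* 17, 235–239.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer.

Di Marzio, M., Fensore, S., Passamonti, C. and Pulcini, S. (2026). Regularized-likelihood deconvolution with posterior-density reconstruction. arXiv:2608.00240.

Donnet, S., Rivoirard, V., Rousseau, J. and Scricciolo, C. (2018). Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures. *Bernoulli* 24, 231–256.

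Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1257–1272.

Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *Proc. 42nd ACM Symposium on Theory of Computing*, 553–562.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

Leroux, B. G. (1992). Consistent estimation of a mixing distribution. *Ann. Statist.* 20, 1350–1360.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 86–94.

Pekarskii, A. A. (1984). Inequalities of Bernstein type for derivatives of rational functions, and inverse theorems of rational approximation. *Mat. Sb.* 124(166), 571–588.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

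Scricciolo, C. (2018). Bayes and maximum likelihood for $L^1$-Wasserstein deconvolution of Laplace mixtures. *Stat. Methods Appl.* 27, 333–362.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Vashistha, R., Sarkar, A. and Farahi, A. (2026). Nonparametric deconvolution and denoising using simulation based inference. arXiv:2606.21907.

Xiong, Y., Ju, N. P. and Rao, V. (2026). Statistical properties of nonparametric MLE under Laplace noise. arXiv:2608.25997.

Zhang, Y. and Zhang, Q. (2026). Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265.
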